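# The Brézis–Browder principle on ordered Banach spaces and Corson's property (C)

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the real Banach spaces in which the vector-valued Brézis–Browder principle holds for every closed convex order cone. They are exactly the spaces where a system of continuous linear equations is solvable whenever its countable subsystems are solvable. If only pointed cones are allowed, the same characterization holds for systems whose functionals separate points. Corson's property (C), the corresponding condition for linear inequalities, is therefore sufficient. We prove that it is necessary for the validity of the principle for all closed convex cones under the Proper Forcing Axiom, and that it is not necessary under club guessing. So its necessity is independent of ZFC, provided that the Proper Forcing Axiom is consistent.

**Keywords.** Brézis–Browder principle, ordered Banach space, existence of strong minimal points, property (C), countable tightness, Proper Forcing Axiom, club guessing.

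**Mathematics subject classification.** 46B40, 46B26, 58E30, 03E35.

## 1 Introduction

The Brézis–Browder principle [2] says that a monotone real function on a countably inductive quasi ordered set is constant below some point. In vector optimization the function takes its values in an ordered space, and one needs to know which ordered spaces can replace the real line.

Two kinds of answers are found in the literature. The first one assumes that the order cone has a strictly positive functional and reduces the problem to the scalar case (see [3]). This covers all closed pointed convex cones of a separable Banach space, but it already misses the natural cone of $\ell_2(\omega_1)$. The second one imposes a countability condition on chains (see [10, 18, 19]). In particular, Flores-Bazán, Gutiérrez and Novo [8, Corollary 4.1] recover from their generalized principle the theorem of Zhu and Li [19] for *totally ordered lower-separable* image spaces. This hypothesis involves every chain of the image space, and in [8] it is applied only to $\mathbb R\cup\{+\infty\}$.

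Here we ask in which Banach spaces that hypothesis can be omitted, whatever the closed order cone is. The first objective of this work is to answer this question. The answer does not mention any order: it says that systems of continuous linear equations are solvable as soon as their countable subsystems are (Theorems 4.1 and 4.2). When this fails, we construct a closed convex cone, together with a closed bounded convex set that is countably inductive and has no minimal point.

If equations are replaced by inequalities, one obtains Corson's property (C) (see [4, 14]). The second objective is to decide whether the two conditions agree. The closest result is due to Martínez-Cervantes and Poveda [13], who proved under the Proper Forcing Axiom (PFA) that property (C) implies countable tightness of the dual ball. We obtain the same conclusion, also under PFA, from the condition on equations alone (Theorem 5.1). On the other hand, under club guessing we construct a space that satisfies the condition on equations and fails property (C) (Theorem 6.1). Club guessing is consistent with Martin's axiom and the negation of the continuum hypothesis (MA + ¬CH), so this last assumption cannot replace PFA.

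The work is organized as follows. Section 2 contains the notations. In Section 3, the failure of the principle is related to long chains and to unsolvable systems. The characterizations are proved in Section 4 and applied to strong solutions. Sections 5 and 6 deal with property (C), under PFA and under club guessing, respectively.

## 2 Notations and preliminaries

Throughout, $Y$ is a real Banach space. The dual $Y^*$ always carries the weak* topology, and $\overline A$ is the weak* closure of $A\subset Y^*$. Norm closures in $Y$ are denoted by $\operatorname{cl}$. For a linear subspace $N\subset Y^*$ we write $B_N=\{f\in N:\|f\|\le1\}$, and $N$ is *total* if it separates the points of $Y$.

For a closed convex cone $D\subset Y$ we denote
$$y\le_D z\iff z-y\in D,\qquad \ell(D)=D\cap(-D),\qquad D^+=\{f\in Y^*: f\ge0\text{ on }D\}.$$
The cone is *pointed* if $\ell(D)=\{0\}$. By the separation theorem, $\ell(D)=\bigcap_{f\in D^+}\ker f$.

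A point $\bar y\in M\subset Y$ is *minimal* if no $y\in M$ satisfies $\bar y-y\in D\setminus\ell(D)$. For pointed cones these are the strong minimal points of [8]. A quasi ordered set is *countably inductive* (CIO) if each nonincreasing sequence has a lower bound in the set.

**Definition 2.1.** A closed convex cone $D$ is a *Brézis–Browder cone* (BB cone for short) if for each CIO set $(\mathcal V,\le)$, each nondecreasing $\varphi:\mathcal V\to(Y,\le_D)$ and each $z\in\mathcal V$ there exists $\bar v\le z$ such that
$$\varphi(\bar v)-\varphi(v)\in\ell(D)\qquad\forall v\le\bar v .$$

For pointed $D$ this is the conclusion of [8, Corollary 4.1].

A *system* is a family of equations $f_i(y)=c_i$, $i\in I$, where $f_i\in Y^*$ and $c_i\in\mathbb R$. Its *kernel* is $\bigcap_i\ker f_i$. It is *countably solvable* if each countable subsystem has a solution.

**Definition 2.2.**

(a) $Y$ has *property* (L) if every countably solvable system is solvable.

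(b) $Y$ has *property* (L₀) if every countably solvable system with kernel $\{0\}$ is solvable.

(c) $Y$ has *property* (C) (see [4, 14]) if every family of closed convex sets with empty intersection has a countable subfamily with empty intersection.

Clearly, (C) ⇒ (L) ⇒ (L₀).

For $A\subset Y^*$, let $A^\omega$ be the union of the closures of the countable subsets of $A$. We say that $A$ is *countably closed* if $A^\omega=A$. Each set $A^\omega$ is countably closed, and a countably closed linear subspace contains the closed linear span of each of its countable subsets. The ball $B_{Y^*}$ is *countably tight* if $A^\omega=\overline A$ for all $A\subset B_{Y^*}$. By Pol's theorem [14], this implies property (C).

**Lemma 2.1.**

(a) Let $A\subset Y^*$ be bounded and countably closed, $g\in\overline A$, and let $E\subset Y$ be separable. Then some $f\in A$ agrees with $g$ on $E$.

(b) If a linear subspace $N\subset Y^*$ is not closed, there exists $g\in\overline{B_N}\setminus N$.

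*Proof.* For (a), take a cluster point of a sequence in $A$ that converges to $g$ on a countable dense subset of $E$. Part (b) is the Krein–Šmulian theorem. □

A *club* is a closed unbounded subset of $\omega_1$, and $\Lambda$ is the set of countable limit ordinals. We refer to [12] for set theory and to [7] for Banach space theory.

## 3 Long chains and systems of equations

A *long chain* for $D$ is a family $(y_\alpha)_{\alpha<\omega_1}\subset Y$ such that $y_\alpha-y_\beta\in D\setminus\ell(D)$ whenever $\alpha<\beta$. Let us observe that $(D\setminus\ell(D))+D\subset D\setminus\ell(D)$.

**Lemma 3.1.** For a closed convex cone $D$, the following statements are equivalent.

(a) $D$ is a BB cone.

(b) Every nonempty CIO subset of $Y$ has a minimal point.

(c) Every nonempty closed bounded convex CIO subset of $Y$ has a minimal point.

(d) There is no long chain for $D$.

*Proof.* The implications (a) ⇒ (b) ⇒ (c) are obvious.

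(c) ⇒ (d). Let $(y_\alpha)$ be a long chain. By passing to an uncountable subfamily we can assume that it is bounded. Let $M$ be its closed convex hull. Each $y\in M$ lies in the closed convex hull of $\{y_\beta:\beta<\alpha\}$ for some $\alpha<\omega_1$, and then $y_\alpha\le_D y$. Hence every countable subset of $M$ has a lower bound in $M$. Moreover, $y-y_{\alpha+1}\in D\setminus\ell(D)$, so $y$ is not minimal.

(d) ⇒ (a). Suppose that Definition 2.1 fails for $\mathcal V,\varphi,z$, and put $v_0=z$. Given $v_\alpha\le z$, choose $v_{\alpha+1}\le v_\alpha$ with $\varphi(v_\alpha)-\varphi(v_{\alpha+1})\notin\ell(D)$. At a limit ordinal, take a lower bound along a cofinal sequence. Then $(\varphi(v_\alpha))$ is a long chain. □

**Remark 3.1.** For pointed cones, (d) is a restatement of total ordered lower-separability, and the implication (d) ⇒ (a) is known (see [10, 19]).

**Proposition 3.1.** Let $(y_\alpha)$ be a long chain for $D$. For each $f\in D^+$, the values $f(y_\alpha)$ are eventually equal to a constant $c(f)$. The system
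$$f(y)=c(f),\qquad f\in D^+,\tag{1}$$
has kernel $\ell(D)$, is countably solvable and is not solvable.

*Proof.* A nonincreasing real function on $\omega_1$ is eventually constant. Hence $c(f)$ exists, and each countable subsystem is solved by $y_\alpha$ for large $\alpha$.

Suppose that $y$ solves (1). For fixed $n$, the compact sets
$$\{f\in D^+\cap B_{Y^*}: f(y_\alpha-y)\ge1/n\}$$
decrease with $\alpha$ and have empty intersection, so they are eventually empty. Take $\alpha$ such that they are empty for all $n$. Then
$$f(y_\alpha)\le c(f)\le f(y_{\alpha+1})\le f(y_\alpha)\qquad\forall f\in D^+ .$$
Thus $y_\alpha-y_{\alpha+1}\in\ell(D)$, which is a contradiction. □

## 4 A Brézis–Browder principle on Banach spaces

**Theorem 4.1** (BRÉZIS–BROWDER PRINCIPLE FOR POINTED CONES). The following statements are equivalent.

(a) Every closed pointed convex cone of $Y$ is a BB cone.

(b) $Y$ has property (L₀).

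(c) The only total countably closed linear subspace of $Y^*$ is $Y^*$.

*Proof.* (b) ⇒ (a) follows from Lemma 3.1 and Proposition 3.1.

(c) ⇒ (b). Consider a countably solvable system $(f_i,c_i)_{i\in I}$ with kernel $\{0\}$. For each countable $J\subset I$, let $N_J$ be the closed span of $\{f_i:i\in J\}$, and let $y_J$ solve the corresponding subsystem. The union of the spaces $N_J$ is a total countably closed subspace, so it equals $Y^*$.

Define $c(f)=f(y_J)$ for $f\in N_J$. If $J\subset J'$, then $N_J$ annihilates $y_J-y_{J'}$. Hence $c$ is well defined and linear. Since $c$ is continuous on each $N_J$, its kernel is countably closed.

If $\ker c$ is total, then $c=0$ by (c). Otherwise $\ker c$ annihilates some $y\neq0$, and $c$ is a multiple of the evaluation at $y$. In both cases $c$ is the evaluation at a point of $Y$, and this point solves the system.

(a) ⇒ (c). Let $N\ne Y^*$ be a total countably closed subspace. It is not closed, so there exists $g\in\overline{B_N}\setminus N$. The formula $|y|=\sup_{f\in B_N}|f(y)|$ defines a norm on $Y$ such that $|g(y)|\le|y|\le\|y\|$.

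We choose by recursion countable sets $F_\alpha\subset B_N$ and points $y_\alpha$, for $\alpha<\omega_1$. Put $E_\alpha=\operatorname{span}\{y_\beta:\beta<\alpha\}$. As $E_\alpha$ is separable, we can take $F_\alpha$ containing the previous sets $F_\beta$ and such that $|u|=\sup_{f\in F_\alpha}|f(u)|$ for all $u\in E_\alpha$. The closed span of $F_\alpha$ is contained in $N$, so it does not contain $g$. Hence there exists $y_\alpha$ annihilated by $F_\alpha$ with $g(y_\alpha)=1$. By construction,
$$|u|\le|u+v|\qquad\forall u\in E_\alpha,\ \forall v\in\operatorname{span}\{y_\beta:\beta\ge\alpha\}.$$

Therefore the vectors $y_\alpha$ are linearly independent, and the natural projections $P_\alpha$ of $E=E_{\omega_1}$ onto $E_\alpha$, $\alpha\le\omega_1$, are $|\cdot|$-contractive. Let $\widehat E$ be the closure of $E$ in the completion of $(Y,|\cdot|)$. It contains $\operatorname{cl}E$. Extend $g$ and $P_\alpha$ to $\widehat E$ by continuity, and put $g_\alpha=g\circ P_\alpha$. The identities
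$$P_{\alpha+1}y-P_\alpha y=\big(g_{\alpha+1}(y)-g_\alpha(y)\big)y_\alpha,\qquad P_\lambda y=\lim_{\alpha\to\lambda}P_\alpha y\quad(\lambda\le\omega_1\text{ limit})\tag{2}$$
hold on $E$, and hence on $\widehat E$.

Let $D$ be the norm closed convex cone generated by the vectors $y_\beta-y_\gamma$, $\beta<\gamma$. Since $g_\alpha(y_\beta)=1$ for $\beta<\alpha$ and $g_\alpha(y_\beta)=0$ for $\beta\geq\alpha$, each $g_\alpha$ is nonnegative on $D$. If $y\in\ell(D)$, then $g_\alpha(y)=0$ for all $\alpha$. By (2) and transfinite induction, $y=P_{\omega_1}y=0$. So $D$ is pointed and $(y_\alpha)$ is a long chain for it. By Lemma 3.1, (a) fails. □

**Theorem 4.2** (BRÉZIS–BROWDER PRINCIPLE FOR ALL CONES). The following statements are equivalent.

(a) Every closed convex cone of $Y$ is a BB cone.

(b) $Y$ has property (L).

(c) Every countably closed linear subspace of $Y^*$ is closed.

(d) Every nonincreasing family $(A_\alpha)_{\alpha<\omega_1}$ of nonempty closed affine subspaces of $Y$ has nonempty intersection.

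*Proof.* Let $Z\subset Y$ be a closed subspace. The quotient map gives three correspondences:

- Closed convex cones with $\ell(D)=Z$ correspond to closed pointed convex cones of $Y/Z$, and long chains correspond to long chains.
- Systems with kernel $Z$ correspond to systems on $Y/Z$ with kernel $\{0\}$.
- Subspaces of $Y^*$ with closure $Z^\perp$ correspond to total subspaces of $(Y/Z)^*$.

Thus each of (a), (b), (c) says that the statement of Theorem 4.1 with the same letter holds in all quotients of $Y$. Hence they are equivalent.

As closed affine subspaces are solution sets of systems, (b) implies (d). Finally, let $(y_\alpha)$ be a long chain for some cone $D$. Let $A_\alpha$ be the solution set of those equations of (1) whose functional is constant on $\{y_\beta:\beta\ge\alpha\}$. These sets are nonincreasing, $y_\alpha\in A_\alpha$, and their intersection is empty by Proposition 3.1. So (d) implies (a). □

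**Remark 4.1.** The intersection property for nested families of closed affine subspaces was considered by Talponen [15] as a weakening of property (C). The recursion in Theorem 4.1 is Mazur's method for basic sequences, applied to a weaker norm. A condition similar to Theorem 4.1(c), with norming subspaces and sequential closures, defines the fully Mazur spaces of [11].

Given $F:X\to Y$, recall that $\bar x$ is a *strong minimal solution* if $F(x)\le_DF(\bar x)$ implies $x=\bar x$.

**Corollary 4.1** (EXISTENCE OF STRONG MINIMAL SOLUTIONS). $Y$ has property (L₀) if and only if the following holds. For each closed pointed convex cone $D$, each injective mapping $F:X\to Y$ and each $u\in X$ such that $F(X)\cap(F(u)-D)$ is CIO, there exists a strong minimal solution $\bar x$ with $F(\bar x)\le_DF(u)$.

*Proof.* If $Y$ has property (L₀), apply Lemma 3.1(b) to $F(X)\cap(F(u)-D)$. Otherwise, take as $F$ the inclusion of a nonempty CIO set without minimal points. □

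**Remark 4.2.** Corollary 4.1 shows when, for closed pointed cones, the increasing scalarization in [8, Theorem 5.3(a)] can be dropped. It applies to all weakly compactly generated spaces, and in particular to all reflexive ones, since they have property (C) (see [7]).

In contrast, on $\ell_1(\omega_1)$ the system $\sum_\alpha y(\alpha)=1$, $y(\alpha)=0$ $(\alpha<\omega_1)$ shows that (L₀) fails. By Theorem 4.1(a), property (L₀) passes to closed subspaces. Hence it also fails in $\ell_\infty$, $L_\infty[0,1]$ and $C[0,1]^*$.

## 5 Necessity of property (C) under PFA

In this section we turn approximate solutions of linear equations into exact ones. Consider the following assumptions.

**Assumptions (A1)** There exist bounded families $(f_\alpha)_{\alpha<\omega_1}\subset Y^*$ and $(x_\alpha)_{\alpha<\omega_1}\subset Y$ such that $f_\alpha(x_\alpha)=1$, $f_\beta(x_\alpha)=0$ for $\beta>\alpha$, and
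$$\sum_{i=1}^{k-1}|f_{\beta_{i+1}}(x_\alpha)-f_{\beta_i}(x_\alpha)|\le\frac12\qquad\text{whenever }\beta_1<\dots<\beta_k\le\alpha.\tag{3}$$

**Lemma 5.1.** If assumptions (A1) hold, then $Y$ fails property (L).

*Proof.* For $\lambda\in\Lambda$, let $g_\lambda$ be a cluster point of the net $(f_\beta)_{\beta<\lambda}$. For $\mu\in\Lambda$, the function $\beta\mapsto f_\beta(x_\mu)$ has bounded variation, so
$$u_\mu(\lambda):=g_\lambda(x_\mu)=\lim_{\beta\to\lambda}f_\beta(x_\mu).$$
Thus $u_\mu$ is continuous on $\Lambda$ and vanishes for $\lambda>\mu$.

Put $a_{\nu\mu}=u_\mu(\nu)-u_\mu(\nu+\omega)$ for $\nu\in\Lambda$. Then $a_{\nu\mu}=0$ for $\nu>\mu$ and $a_{\mu\mu}=u_\mu(\mu)$. By taking limits in (3), with $\alpha=\beta_k=\mu$, we obtain
$$\sum_{\nu<\mu}|a_{\nu\mu}|+|a_{\mu\mu}-1|\le\frac12 .$$
So the operator $(Tt)_\nu=\sum_\mu a_{\nu\mu}t_\mu$ on $\ell_1(\Lambda)$ satisfies $\|T-I\|\le1/2$, and it is invertible.

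By continuity and absolute convergence, transfinite induction on $\lambda'>\lambda$ gives $u_\mu(\lambda)-u_\mu(\lambda')=\sum_{\lambda\le\nu<\lambda'}a_{\nu\mu}$. Hence $u_\mu(\lambda)=\sum_{\nu\ge\lambda}a_{\nu\mu}$, and
$$g_\lambda\Big(\sum_\mu t_\mu x_\mu\Big)=\sum_{\nu\ge\lambda}(Tt)_\nu\qquad\forall t\in\ell_1(\Lambda).$$

Let $E$ be the closed span of the vectors $x_\alpha$, and let $\rho\in\Lambda$. By choosing $t$ such that $Tt$ is the unit vector at $\rho$, we see that
$$A_\rho=\{y\in E: g_\lambda(y)=1\ \ \forall\lambda\in\Lambda,\ \lambda\le\rho\}\neq\emptyset .$$
However, each $y\in E$ satisfies $g_\lambda(y)=0$ for large $\lambda$. Therefore $\bigcap_\rho A_\rho=\emptyset$, and Theorem 4.2(d) fails. □

Recall that PFA asserts that, for each proper partial order and any $\omega_1$ dense subsets, there is a filter meeting all of them.

**Theorem 5.1** (NECESSITY OF PROPERTY (C)). Assume PFA. The following statements are equivalent.

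(a) Every closed convex cone of $Y$ is a BB cone.

(b) $Y$ has property (C).

(c) $B_{Y^*}$ is countably tight.

*Proof.* We already know that (c) ⇒ (b) ⇒ (a). Suppose that (c) fails. By Lemma 5.1 and Theorem 4.2, it suffices to check assumptions (A1).

*Step 1. Large sets and traces.* Take $A_0\subset B_{Y^*}$ and $g\in\overline{A_0}\setminus A_0^\omega$. The set $A=A_0^\omega-g$ is bounded and countably closed, and $0\in\overline A\setminus A$. By Lemma 2.1(a), the sets $\{f\in A:f(y)=0\}$, $y\in Y$, have the finite intersection property.

Extend them to a maximal family $\mathcal F$ of countably closed subsets of $A$ with this property. Then $A\in\mathcal F$, and $\mathcal F$ is closed under finite intersections. We say that $S\subset A$ is *large* if it meets every member of $\mathcal F$. In this case $S^\omega\in\mathcal F$ by maximality.

Fix a sufficiently large regular cardinal $\theta$. By a *model* we mean a countable elementary submodel $M$ of $H_\theta$ having as elements $Y$, $Y^*$, the weak* topology, $A$ and $\mathcal F$. By compactness,
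$$\operatorname{Tr}(M)=\bigcap\{\overline{F\cap M}:F\in\mathcal F\cap M\}\ne\emptyset .$$
Each $f\in\operatorname{Tr}(M)$ has the following properties.

(T1) $f\in F$ for all $F\in\mathcal F\cap M$. In particular, $f\in A$, $f\neq0$ and $f$ vanishes on $Y\cap M$.

(T2) If $S\in M$, $S\subset A$ and $f\in S$, then $S$ is large.

(T3) If $S\in M$ is large, then $f\in\overline{S\cap M}$.

Indeed, (T1) holds because $F$ is countably closed. If the set $S$ in (T2) were not large, it would be disjoint from some $F\in\mathcal F\cap M$, contrary to (T1). For (T3), each point of $S^\omega\cap M$ lies in the closure of a countable subset of $S$ that belongs to $M$, and so is contained in $M$. Therefore $f\in\overline{S^\omega\cap M}\subset\overline{S\cap M}$.

*Step 2. The partial order.* Let $P$ be the family, ordered by reverse inclusion, of all finite sets $\{(M_i,f_i,x_i):1\le i\le n\}$ such that $M_i$ is a model, $f_i\in\operatorname{Tr}(M_i)$, $x_i\in Y$, $f_i(x_i)=1$, $(M_i,f_i,x_i)\in M_{i+1}$ for $i<n$, and
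$$\sum_{i=1}^{j-1}|f_{i+1}(x_j)-f_i(x_j)|<\frac12\qquad\forall j\le n.\tag{4}$$
By (T1), $f_j(x_i)=0$ for $i<j$.

Let $p\in P$ be as above, let $M$ be a model with $p\in M$, and let $f\in\operatorname{Tr}(M)$. By evaluating successively at $x_1,\dots,x_n$ and using that $f\ne0$, we see that $f_1,\dots,f_n,f$ are linearly independent. So all of them take the value $1$ at some $x\in Y$, and
$$p\cup\{(M,f,x)\}\in P.\tag{5}$$

*Step 3. $P$ is proper.* Let $\kappa$ be a sufficiently large regular cardinal. Let $M^*$ be a countable elementary submodel of $H_\kappa$ having as elements $P$, $H_\theta$ and the above parameters, and let $p\in P\cap M^*$. Put $M=M^*\cap H_\theta$, and let $q$ be the condition (5). We show that $q$ is $(M^*,P)$-generic.

Let $\mathcal D\in M^*$ be dense and open, and let $r\in\mathcal D$ with $r\supset q$. We need an element of $\mathcal D\cap M^*$ compatible with $r$. Write
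$$r=r_0\cup\{(M_i,f_i,x_i):1\le i\le n\},$$
where $M_1=M$ and $r_0\in M$ consists of the triples that precede $(M_1,f_1,x_1)$.

Let $R_n\subset A^n$ be the set of all $(f_1',\dots,f_n')$ for which some member of $\mathcal D$ consists of $r_0$ followed by exactly $n$ triples with these functionals. For $k=n,\dots,1$, define
$$R_{k-1}=\big\{t\in A^{k-1}:\{h\in A:(t,h)\in R_k\}\text{ is large}\big\}.$$
All these sets belong to $M$, and $(f_1,\dots,f_n)\in R_n$. If $(f_1,\dots,f_k)\in R_k$, then the section of $R_k$ at $(f_1,\dots,f_{k-1})$ belongs to $M_k$ and contains $f_k$. By (T2), $(f_1,\dots,f_{k-1})\in R_{k-1}$. Thus the empty sequence belongs to $R_0$.

Fix $\eta>0$. By applying (T3) $n$ times to $M$ and $f_1$, we choose successively $f'_1,\dots,f_n'\in M$ such that $(f_1',\dots,f_k')\in R_k$ and
$$|f_k'(x_j)-f_1(x_j)|<\eta\qquad\forall j,k\le n.$$
By elementarity, some $r'\in\mathcal D\cap M^*$ witnesses that $(f_1',\dots,f_n')\in R_n$. Its triples belong to $M$.

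In $r\cup r'$, the new triples of $r'$ are placed between $r_0$ and $(M_1,f_1,x_1)$. The sums (4) for the triples of $r'$ do not change, and those for $x_1,\dots,x_n$ increase by at most $2n\eta$. So $r\cup r'\in P$ if $\eta$ is small enough.

*Step 4. Conclusion.* For each $\alpha<\omega_1$, the conditions with a model containing $\alpha$ are dense by (5). Let $G$ be a filter meeting all these dense sets. The triples $(M,f,x)$ of $\bigcup G$ are ordered as the ordinals $M\cap\omega_1$, and so they have order type $\omega_1$. Pass to an uncountable subfamily on which $\|x\|$ is bounded, and enumerate it increasingly. Any finitely many triples lie in a common condition. Hence (4) and the triangle inequality give (3), and assumptions (A1) hold. □

**Remark 5.1.** The equivalence of (b) and (c) under PFA is due to Martínez-Cervantes and Poveda [13]. The new implication is (a) ⇒ (c), and its proof does not use their result.

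By Balogh's theorem [1], under PFA countably tight compact spaces are sequential. Since countably closed sets are sequentially closed, we deduce under PFA that $B_{Y^*}$ is sequential as soon as every sequentially closed *linear subspace* of $Y^*$ is closed.

The use of models as side conditions and of traces follows [1, 6, 16]. The idea of using a forcing axiom to obtain summable errors appears in Todorcevic's work on biorthogonal systems [17].

## 6 Brézis–Browder spaces without property (C)

The following assumption is known as *club guessing*.

**Assumption (CG)** For each $\delta\in\Lambda$ there is a strictly increasing sequence $(\delta(n))_{n\ge1}$ with supremum $\delta$, in such a way that every club contains, for some $\delta$, all but finitely many terms $\delta(n)$.

It follows from Jensen's principle $\diamondsuit$. It is preserved by ccc forcing, because each club of a ccc extension contains a club of the ground model. So it is consistent with MA + ¬CH.

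First we give a tool to check property (L).

**Assumptions (A2)** $(Y_\alpha)_{\alpha<\omega_1}$ is a nondecreasing family of separable linear subspaces of $Y$, $(Z_\alpha)_{\alpha<\omega_1}$ is a nonincreasing family of linear subspaces of $Y$, and $\alpha\mapsto h_\alpha\in Y^*$ is continuous. Moreover:

(a) Each $f\in Y^*$ that vanishes on $Y_0$ vanishes on some $Z_\alpha$.

(b) If $\delta\in\Lambda$ and $f\in Y^*$ vanishes on $Z_\delta$ and on all $Y_\alpha$, $\alpha<\delta$, then $f$ is a multiple of $h_\delta$.

**Lemma 6.1.** Suppose that assumptions (A2) hold and that a countably closed linear subspace $N\subset Y^*$ is not closed. Then there exist $g\notin N$, $c\neq0$ and a club $C$ such that $g+ch_\delta\in N$ for all $\delta\in C$.

*Proof.* By Lemma 2.1 there exist $g\in\overline{B_N}\setminus N$ and $f_\alpha\in B_N$ such that $f_\alpha-g$ vanishes on $Y_\alpha$. By (a), it also vanishes on some $Z_{\sigma(\alpha)}$.

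There are uncountably many $\delta\in\Lambda$ such that $\sigma(\alpha)<\delta$ for all $\alpha<\delta$. For such a $\delta$, take $\alpha_n\uparrow\delta$ and a cluster point $f\in N$ of $(f_{\alpha_n})$. By (b), $f=g+c_\delta h_\delta$, and $c_\delta\ne0$ since $g\notin N$.

As $\mathbb R\setminus\{0\}$ is Lindelöf, there exists $c\neq0$ each of whose neighborhoods contains $c_\delta$ for uncountably many $\delta$. The set $C=\{\delta:g+ch_\delta\in N\}$ is closed, by the continuity of $\alpha\mapsto h_\alpha$. It is unbounded, because it contains the supremum of any increasing sequence $(\delta_n)$ with $c_{\delta_n}\to c$. □

Fix infinite sets $T_\alpha\subset\mathbb N=\{1,2,\dots\}$, $\alpha<\omega_1$, such that $T_\alpha\setminus T_\beta$ is finite and $T_\beta\setminus T_\alpha$ is infinite for $\alpha<\beta$. Such a family exists in ZFC.

For $x:\omega_1\to\mathbb R$, put
$$V_k(x)=\sup_{\beta_0\le\dots\le\beta_k}\sum_{i=1}^k|x(\beta_i)-x(\beta_{i-1})|,\qquad\|x\|=\sup_{k\ge1}\frac{V_k(x)}{\sqrt k}.$$
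The continuous functions that vanish eventually and satisfy $\|x\|<\infty$ form a Banach space $W$, in which $\sup|x|\le\|x\|$. It is a variant of Edgar's long James space [5].

**Lemma 6.2.** Let $(\delta(n))_{n\geq1}$ be strictly increasing with supremum $\delta$, for each $\delta\in\Lambda$. There exist functions $w_\alpha\in W$, $\alpha<\omega_1$, with $0\le w_\alpha\le1$ and such that:

(a) $w_\alpha-w_\beta$ is locally constant on $[0,\beta]$ whenever $\beta<\alpha$.

(b) For each $\delta\in\Lambda$ there are infinitely many $m$ satisfying
$$w_\delta(\delta(2i))-w_\delta(\delta(2i-1))\ge2^{-m-1}\qquad(m\le i<m+4^m).\tag{6}$$

*Proof.* We define by recursion sets $U^\alpha_m\subset[0,\alpha]$, $m\in\mathbb N$, each one a union of at most $4^m$ intervals $(\gamma,\gamma']$, with the following properties. Here "almost all" means all but finitely many.

(i) $U_m^\alpha=\emptyset$ for almost all $m\notin T_{\alpha+1}$.

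(ii) If $\beta<\alpha$, then $U^\alpha_m\cap[0,\beta]=U_m^\beta$ for almost all $m$.

Put $U^0_m=\emptyset$ and $U_m^{\alpha+1}=U_m^\alpha$. For $\delta\in\Lambda$, choose positive integers $m_1<m_2<\cdots$ such that $U_m^{\delta(n)}\cap[0,\delta(j)]=U_m^{\delta(j)}$ for all $m\ge m_n$ and $j\le n$. Define
$$U_m^\delta=\begin{cases}U_m^{\delta(n)}&\text{if }m\in T_\delta,\ m_n\le m<m_{n+1},\\[2pt] \bigcup_{m\le i<m+4^m}(\delta(2i-1),\delta(2i)]&\text{if }m\in T_{\delta+1}\setminus T_\delta,\\[2pt] \emptyset&\text{otherwise.}\end{cases}$$

Property (i) is clear. Let $\beta<\delta$. For almost all $m\in T_\delta$, the equality in (ii) follows from the choice of $(m_n)$ and the induction hypothesis. For almost all $m\notin T_\delta$ both sides are empty: the left one because $\delta(2m-1)\ge\beta$ for large $m$, and the right one by (i), as $T_{\beta+1}\setminus T_\delta$ is finite.

Let $w_\alpha=\sum_m2^{-m}\mathbf 1_{U_m^\alpha}$. It is continuous, it vanishes beyond $\alpha$, and $0\le w_\alpha\le 1$. Moreover,
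$$V_k(w_\alpha)\le\sum_m2^{-m}\min\{k,2\cdot4^m\}\le\sum_{2^m\le\sqrt k}2^{m+1}+\sum_{2^m>\sqrt k}k2^{-m}\le6\sqrt k .$$
So $w_\alpha\in W$, and (a) follows from (ii).

To prove (b), let $m\in T_{\delta+1}\setminus T_\delta$ with $m\ge3$, and let $m\le i<m+4^m$. Then $w_\delta(\delta(2i))\ge2^{-m}$. If $\delta(2i-1)\in U^\delta_{m'}$, then $U^\delta_{m'}$ is given by the first case of the definition, with $n\ge2i-1$. Hence $m'\ge m_n\geq n\ge2m-1$. It follows that $w_\delta(\delta(2i-1))\le2^{2-2m}\le2^{-m-1}$, which gives (6). □

**Theorem 6.1** (FAILURE OF THE NECESSITY OF PROPERTY (C)). Assume (CG). There exists a Banach space without property (C) in which every closed convex cone is a BB cone.

*Proof.* Apply Lemma 6.2 to the sequences given by (CG). Put
$$z_\alpha=\exp(w_\alpha)\mathbf 1_{[0,\alpha]},\qquad Y_\alpha=\operatorname{span}\{z_\alpha\mathbf 1_{[0,\beta]}:\beta\le\alpha\}.$$
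Since $V_k(z_\alpha\mathbf 1_{[0,\beta]})\le3V_k(w_\alpha)+3$, each $Y_\alpha$ is a separable subspace of $W$. It consists of the products of $z_\alpha$ by the locally constant functions on $[0,\alpha]$. By Lemma 6.2(a), for $\beta<\alpha$ we have
$$Y_\beta=\{x\in Y_\alpha:x=0\text{ on }(\beta,\alpha]\}.$$
Let
$$S=\bigcup_\alpha Y_\alpha,\qquad Y=\operatorname{cl}S\subset W,\qquad Z_\alpha=\{x\in S:x=0\text{ on }[0,\alpha]\},\qquad h_\alpha(x)=x(\alpha).$$

*$Y$ fails property (C).* The closed convex sets $\{x\in Y:x(\alpha)\ge1\}$, $\alpha<\omega_1$, have empty intersection. Any countably many of them contain $z_\gamma$ for large $\gamma$.

*Assumptions (A2) hold.* The map $\alpha\mapsto h_\alpha$ is continuous because the elements of $Y$ are continuous functions.

To check (A2)(a), let $x_1,\dots,x_n\in W$ have norm at most $1$ and be supported in disjoint intervals $I_1,\dots,I_n$. Given $\beta_0\le\dots\le\beta_k$, let $k_j$ be the number of indices $i\in\{1,\dots,k\}$ such that $\beta_{i-1}\in I_j$ or $\beta_i\in I_j$. These indices are consecutive, and $\sum_jk_j\le2k$. Thus
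$$\sum_{i=1}^k\sum_{j=1}^n|x_j(\beta_i)-x_j(\beta_{i-1})|\le\sum_{j=1}^n\sqrt{k_j}\le\sqrt{2kn},$$
and so $\|x_1+\dots+x_n\|\le\sqrt{2n}$.

Suppose that $f\in Y^*$ vanishes on no $Z_\alpha$. The norms of its restrictions to $Z_\alpha$ are positive and nonincreasing, so they are eventually constant and all exceed some $\varepsilon>0$. Hence, for every $n$, we can choose $x_1,\dots,x_n\in S$ as above with $f(x_j)>\varepsilon$. This gives $n\varepsilon\le\|f\|\sqrt{2n}$ for all $n$, a contradiction.

To check (A2)(b), let $\delta\in\Lambda$ and $x\in S$. The function $x-\frac{x(\delta)}{z_\delta(\delta)}z_\delta\in S$ vanishes at $\delta$. Being a locally constant multiple of some $z_\alpha$, it vanishes on an interval $(\beta,\delta]$ with $\beta<\delta$. So it belongs to $Y_\beta+Z_\delta$. Therefore each $f$ as in (A2)(b) equals $\frac{f(z_\delta)}{z_\delta(\delta)}h_\delta$ on $S$, and hence on $Y$.

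*$Y$ has property (L).* Suppose that a countably closed subspace $N\subset Y^*$ is not closed, and take $g,c,C$ from Lemma 6.1. Then $h_\beta-h_\gamma\in N$ for all $\beta,\gamma\in C$. By (CG) there exists $\delta$ such that $\delta(n)\in C$ for large $n$. In particular, $\delta\in C$. For the indices $m$ satisfying (6), define
$$\phi_m=2^{-m}\sum_{m\le i<m+4^m}\big(h_{\delta(2i)}-h_{\delta(2i-1)}\big).$$
Then $\phi_m\in N$ for large $m$, and $|\phi_m(x)|\le2^{-m}V_{2\cdot4^m}(x)\le\sqrt2\,\|x\|$. Since the exponential function has derivative at least $1$ on $[0,1]$, inequality (6) gives
$$\phi_m(z_\delta)\ge2^{-m}\,4^m\,2^{-m-1}=1/2 .$$

Let $\phi\in N$ be a cluster point of $(\phi_m)$. It vanishes on $Z_\delta$ and on each $Y_\alpha$, $\alpha<\delta$, and $\phi(z_\delta)\ge1/2$. By (A2)(b), $\phi$ is a nonzero multiple of $h_\delta$, so $h_\delta\in N$. As $g+ch_\delta\in N$, we obtain $g\in N$, which is a contradiction. The result follows from Theorem 4.2. □

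By combining Theorems 5.1 and 6.1 we obtain the following result.

**Corollary 6.1.** If ZFC + PFA is consistent, the statement

> *a Banach space has property (C) if and only if each of its closed convex cones is a BB cone*

is independent of ZFC, and also of ZFC + MA + ¬CH.

By Theorem 4.2(d), the same is true for the equivalence of property (C) with the intersection property for nested $\omega_1$-families of closed affine subspaces.

Finally, Lemma 6.1 also shows, in ZFC, that Theorems 4.1 and 4.2 describe different classes of spaces. The space below is modeled on the construction of Franklin and Rajagopalan [9].

**Example 6.1.** Let $Y$ be the closed span of $c_0$ and the functions $\mathbf 1_{T_\alpha}$ in $\ell_\infty$. The assignment $\mathbf 1_{T_\alpha}\mapsto\mathbf 1_{[0,\alpha]}$ induces an isometry of $Y/c_0$ onto $C_0(\omega_1)$. Let $h_\alpha\in Y^*$ correspond to the evaluation at $\alpha$. The system $h_\alpha(y)=1$, $\alpha<\omega_1$, shows that $Y$ fails property (L).

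Let us check that $Y$ has property (L₀). Since $C_0(\omega_1)^*=\ell_1(\omega_1)$, assumptions (A2) hold with
$$Y_\alpha=c_0+\operatorname{span}\{\mathbf 1_{T_\beta}:\beta\le\alpha\},\qquad Z_\alpha=\bigcap_{\beta\le\alpha}\ker h_\beta .$$
Suppose that $N\ne Y^*$ is a total countably closed subspace, and take $g,c,C$ from Lemma 6.1.

The subspace $N'=N+\mathbb Rg$ is countably closed and contains $h_\delta$ for all $\delta\in C$. If it were not closed, Lemma 6.1 would give $g'\notin N'$, $c'$ and $C'$ with $g'+c'h_\delta\in N'$ for $\delta\in C'$. This is impossible for $\delta\in C\cap C'$. So $N'$ is closed and total, that is, $N'=Y^*$.

Write the coordinate functionals of $\ell_\infty$, restricted to $Y$, as $f_n+t_ng$ with $f_n\in N$. Let $F\subset N$ be the closed span of $(f_n)$. Then $F+\mathbb Rg$ is closed and total, so it equals $Y^*$. Hence $N=F$ is closed, which is a contradiction.
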